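# The Memory Cost of Online PCA with Spectral Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much memory online PCA needs when its error is measured in the spectral norm. The columns $x_t\in\mathbb R^d$ of $X$ arrive one at a time, and each must be mapped at once to a column $y_t\in\mathbb R^\ell$ of $Y$. The algorithm is told that $\sigma_{k+1}^2\le\Delta$ and $\|X\|_F^2\le m\rho$, where $k\le m$. It must achieve $\|X-(XY^+)Y\|^2\le\Delta+\rho$.

We give two algorithms with $\ell=k$. The first is deterministic and keeps $\tilde O(dm)$ bits. The second is randomized, works for streams fixed in advance, and keeps $\tilde O(m^2)$ bits. We prove both optimal up to logarithmic factors when $\rho/\Delta$ is below an absolute constant, $d\ge m\Delta/\rho$, and the stream has at least $m$ columns. The lower bounds hold for every $\ell$ up to a constant fraction of $m\rho/\Delta$. For numeric rank $r$ and additive error $\varepsilon\sigma_1^2$, the two memory bounds are $\tilde O(dr/\varepsilon)$ and $\tilde O(r^2/\varepsilon^2)$.

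**Keywords:** Online PCA, Spectral Norm, Space Lower Bounds, Sketching

## 1. Introduction

Online PCA reduces the dimension of a stream while the stream is being read. Each column of $X\in\mathbb R^{d\times n}$ is replaced irrevocably by a column of $Y\in\mathbb R^{\ell\times n}$. The output is judged by the best linear reconstruction of the input:

$$\operatorname{err}(X,Y)=\|X-(XY^+)Y\|^2=\min_\Phi\|X-\Phi Y\|^2=\max_{Yz=0,\ \|z\|\le1}\|Xz\|^2. \tag{1}$$

Here $\|\cdot\|$ is the spectral norm and $Y^+$ is the pseudo-inverse. We write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $X$, and $r=\|X\|_F^2/\sigma_1^2$ for its numeric rank.

Karnin and Liberty (2015) introduced this spectral version of the problem. Given a suitable error threshold and short columns, they obtain error $\sigma_{k+1}^2+O(\varepsilon\sigma_1^2)$ with $\ell=O(k/\varepsilon)$. Their Theorem 7 uses either $O(d^2)$ or $O(dk/\varepsilon+dr\sqrt k/\varepsilon^{3/2})$ words of memory, which hold a basis and a covariance sketch.

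However, the algorithm is never asked to report a basis, a covariance, or the matrix $\Phi$. It may forget each $y_t$ as soon as it is written. It is therefore unclear how much of this memory the problem itself requires.

### 1.1. Memory Bounds for Related Problems

For the Frobenius norm, no memory of the data is needed. A fixed random projection to $O(k/\varepsilon)$ dimensions gives relative error $1+\varepsilon$ (Sarlós, 2006; Clarkson and Woodruff, 2009). The Frobenius norm algorithms of Boutsidis et al. (2015), Bhaskara et al. (2019) and Braverman et al. (2020) maintain a subspace, and so store $d$-dimensional vectors.

The known lower bounds closest to ours concern algorithms that report an object in $\mathbb R^d$. Frequent Directions (Liberty, 2013) approximates $XX^T$ to within $\|X\|_F^2/m$ in $O(dm)$ words, and this is optimal up to the word size (Ghashami et al., 2016). Woodruff (2014) bounds the space needed to report a low rank subspace. Price and Xun (2024) show that a sufficiently accurate top eigenvector costs $\Omega(d^2)$ bits when $\sigma_1/\sigma_2$ is constant, while nearly linear space suffices for a large enough polylogarithmic ratio. These results do not determine the cost of producing $Y$.

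One can remove $d$ by first projecting at random to $O(r/\varepsilon^2)$ dimensions (Cohen et al., 2016). An optimal covariance sketch of the projected stream still takes on the order of $r^2/\varepsilon^3$ words.

### 1.2. Our Contribution: Matching Bounds on Memory

We work in the fixed error setting. The algorithm knows $n$, $d$, integers $1\le k\le m$, and reals $\Delta\ge0$ and $\rho>0$. Put $F=m\rho$. A stream is *admissible* if $\sigma_{k+1}^2\le\Delta$ and $\|X\|_F^2\le F$. The algorithm *succeeds* if $\operatorname{err}(X,Y)\le\Delta+\rho$. A deterministic algorithm must succeed on every admissible stream. A randomized one must succeed with probability $2/3$ on every fixed admissible stream.

Memory is the number of bits kept between consecutive input vectors. Computation within a step is exact and unrestricted. The time index and a read-only random string are free, although we also show how to pay for the randomness. The notation $\tilde O$ hides powers of $\log(ndm)$.

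We prove the following, where $c>0$ is an absolute constant.

- **Deterministic algorithms.** With $\ell=k$, $\tilde O(dm)$ bits suffice (Theorem 4). If $\rho\le c\Delta$, $n\ge m$ and $d\ge m/c$, then $\Omega(dm)$ bits are necessary for every $\ell\le cF/\Delta$ (Theorem 13).
- **Randomized algorithms.** With $\ell=k$, $\tilde O(m^2)$ bits suffice (Theorem 7). If $\rho\le c\Delta$, $n\ge m$ and $d\ge m\Delta/\rho$, then $\Omega(m^2)$ bits are necessary for every $\ell\le cF/\Delta$ (Theorem 10).

A random projection with $\ell=O(1+F/\Delta)$ succeeds with no memory (Section 1.3). So, under these conditions, extra output coordinates save a randomized algorithm at most logarithmic factors until $\ell$ is of order $F/\Delta$. At that point the memory requirement disappears.

To compare with Karnin and Liberty, take $\rho=\varepsilon\sigma_1^2$ and $m=\lceil r/\varepsilon\rceil$. The upper bounds become $\tilde O(dr/\varepsilon)$ and $\tilde O(r^2/\varepsilon^2)$. Our hard streams have $k=1$ and $\sigma_1^2=\Theta(\Delta)$, so neither expression can be improved by more than logarithmic factors. Unlike theirs, our algorithms do not provide an isometric $\Phi$.

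The main construction is the randomized algorithm. It replaces one accurate sketch by $\tilde O(1/\varepsilon^2)$ crude sketches of size $\tilde O(r)\times\tilde O(r)$. Their average defines a triangular change of variables, which reduces the problem to dimension $\tilde O(r)$ and can be applied and inverted online.

### 1.3. Random Projections

A *sign sketch* with $q$ rows is a matrix $\Pi$ of independent uniform entries $\pm q^{-1/2}$. For every fixed $N$ it satisfies $\mathbb E\,\Pi^T\Pi=I$ and $\mathbb E\|\Pi N\|_F^4\le3\|N\|_F^4$. We use the following covariance bound for subgaussian vectors (Koltchinskii and Lounici, 2017; see also Cohen et al., 2016).

**Fact 1** *Let $\|N\|^2\le\lambda$, $\|N\|_F^2\le\kappa\lambda$ and $u\ge1$. With probability at least $1-e^{-u}$,*

$$\|N^T\Pi^T\Pi N-N^TN\|\le O(\lambda)\left(\sqrt{\frac{\kappa+u}q}+\frac{\kappa+u}q\right).$$

Let $G=X^TX$ and $\tau>0$, and apply this to $N=X(\tau I+G)^{-1/2}$. With $O(1+F/\tau)$ rows we get, with probability $0.99$,

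$$\tfrac23(\tau I+G)\preceq\tau I+(\Pi X)^T\Pi X\preceq\tfrac43(\tau I+G). \tag{2}$$

For $\tau=\Delta$, equations (1) and (2) give $\operatorname{err}(X,\Pi X)\le\Delta$. This is the memoryless algorithm mentioned above.

## 2. Deterministic Encoding: A Space Efficient Algorithm

Algorithm 1 keeps a low rank matrix $C\succeq0$ that approximates the covariance. When an eigenvalue of $C$ approaches a threshold $\theta$, it is reflected across $\theta$, and its eigenvector becomes a new output direction.

Following the inertia of $XX^T-\theta I$ is the idea behind the Schur method of van der Veen (1996). The shrinking step is that of Frequent Directions, confined to the complement of the output directions as in Boutsidis et al. (2015).

If $\Delta\ge F$, the output $Y=0$ succeeds, so assume $\Delta<F$. Put $\gamma=\rho/(32k)$. We may assume $\|x_t\|^2\le\gamma$. Indeed, a longer vector can be processed as $h$ copies of $x_t/\sqrt h$, whose outputs are summed and divided by $\sqrt h$. This multiplies $X-\Phi Y$ on the right by a matrix with orthonormal columns, so it cannot increase the error.

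Below, $\lambda_i(C)$ is the $i$'th largest eigenvalue of $C$, and $\lambda_{d+1}(C)=0$.

> **Algorithm 1** Online PCA, deterministic encoding
>
> **input:** $X,k,\Delta,\rho,m$
> $\theta\leftarrow\Delta+\rho/4$; $C\leftarrow0$; $W\leftarrow$ the empty matrix; $j\leftarrow0$
> **for** each column $x$ **do**
> &emsp;yield $W^Tx$, padded with zeros
> &emsp;$C\leftarrow C+xx^T$
> &emsp;**while** $\lambda_{j+1}(C)\ge\theta-2\gamma$ **do**
> &emsp;&emsp;$g\leftarrow\theta-\lambda_{j+1}(C)$; $w\leftarrow$ a unit eigenvector for $\lambda_{j+1}(C)$
> &emsp;&emsp;$C\leftarrow C+2gww^T$; $W\leftarrow[W,w]$; $j\leftarrow j+1$
> &emsp;**if** $\operatorname{rank}C\ge k+4m$ **then**
> &emsp;&emsp;$P\leftarrow$ the orthogonal projection onto $\operatorname{range}C\cap\ker W^T$
> &emsp;&emsp;$C\leftarrow C-\tau P$, for the largest $\tau$ that keeps $C\succeq0$

After each iteration, $\lambda_{j+1}(C)<\theta-2\gamma$. One column raises each eigenvalue by at most $\gamma$, so every reflection has $\gamma<g\le2\gamma$. Reflections preserve the rank of $C$ and shrinking lowers it, so the rank never exceeds $k+4m$. Let $\Sigma$ be the sum of all the subtracted matrices $\tau P$.

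**Lemma 2** *On an admissible stream, $j\le k$ and $\|\Sigma\|\le\rho/3$.*

**Proof** While at most $k$ reflections have occurred, $C\preceq XX^T+4\gamma kI$. Hence $\lambda_{k+1}(C)\le\Delta+\rho/8<\theta-2\gamma$, and reflection number $k+1$ cannot occur. Every $P$ has rank at least $4m$. Therefore $\|\Sigma\|\le\operatorname{tr}\Sigma/(4m)\le(F+\rho/8)/(4m)\le\rho/3$. ■

**Lemma 3** *On an admissible stream there is a matrix $\Phi$ with $\|\Phi\|\le\operatorname{poly}(m)$ and $\|X-\Phi Y\|^2\le\theta+\|\Sigma\|$.*

**Proof** For the analysis, let each reflection insert an input column $\hat x=\sqrt{2g}\,w$ with output $(W^T\hat x,\sqrt{g/2})$. Here $W$ is taken before $w$ is appended, and earlier outputs are zero in the new coordinate. Call the enlarged matrices $\hat X$ and $\hat Y$, keeping only the $j$ active rows of $\hat Y$.

Put $M=C-\theta I$, and let $g_1,\dots,g_j$ be the values of $g$ used so far. We claim that at all times

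$$\hat X\hat X^T=C+\Sigma,\qquad \hat X\hat Y^T=MW,\qquad \hat Y\hat Y^T=W^TMW-\tfrac12\operatorname{diag}(g_1,\dots,g_j). \tag{3}$$

Adding a column $x$ with output $W^Tx$ changes both sides of each identity equally. This also covers the old coordinates during a reflection. After a reflection, $Mw=gw$. The new column of the second identity is then $gw$ on both sides, and that of the third is $(gW^Tw,\,g/2)$ on both sides. Shrinking preserves (3) because $PW=0$.

It follows that $\Omega=W^TMW\succeq(\gamma/2)I$. Next we show that

$$M-MW\Omega^{-1}W^TM\preceq0.$$

The quadratic form of this matrix at $u$ equals $v^TMv$, where $v=u-W\Omega^{-1}W^TMu$ satisfies $W^TMv=0$. If it were positive, $M$ would be positive definite on the $(j+1)$-dimensional span of $W$ and $v$. This contradicts $\lambda_{j+1}(C)<\theta$.

Take $\Phi=MW\Omega^{-1}$. Its norm is at most $2\sqrt k\,\|M\|/\gamma\le\operatorname{poly}(m)$. By (3),

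$$(\hat X-\Phi\hat Y)(\hat X-\Phi\hat Y)^T\preceq\Sigma+\theta I+M-MW\Omega^{-1}W^TM\preceq\Sigma+\theta I.$$

Deleting the inserted columns does not increase the norm. ■

**Theorem 4** *Algorithm 1 succeeds on every admissible stream with $\ell=k$ and $O(d\min\{d,m\}\log(2ndm))$ bits of memory. Error $\Delta+\rho$ is attained by a matrix $\Phi$ of norm $\operatorname{poly}(m)$.*

**Proof** Lemmas 2 and 3 give error at most $\Delta+7\rho/12$. The state consists of $W$ and a factor of $C$, which is $O(d\min\{d,m\})$ numbers.

Scale so that $\rho=1$, and round the state to inverse polynomial precision after each original input vector. Each rounding adds a small discrepancy to (3). Exact operations leave existing discrepancies unchanged, so the $n$ discrepancies simply add. With $O(\log(2ndm))$ bits per number, their sum is below any prescribed inverse polynomial.

Thus $g\ge\gamma/2$ and $\Omega\succeq(\gamma/8)I$ still hold, and $\Phi$ remains polynomially bounded. The slack in Lemma 2 and in the final error absorbs the remaining terms. ■

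## 3. Randomized Encoding: A Dimension Free Algorithm

Replace $(\Delta,\rho,m)$ by $(\Delta+\rho/2,\ \rho/2,\ 2m)$ and rescale, so that $\Delta=1$ and $\rho\le1$. We may assume $F\ge1$ and $n\ge2$. In particular, $1/m\le\rho$ and $F\le m$. Set

$$\Lambda=\lceil\log_2n\rceil,\qquad\eta=\rho/(400\Lambda).$$

By (1), we need $I-G$ to be nearly nonnegative on $\ker Y$. We will find an upper triangular $Q$ and a stream $\tilde X$ with only $\tilde O(F)$ rows such that

$$Q^T(I-G)Q\approx I-\tilde X^T\tilde X.$$

We then encode $\tilde X$ by Algorithm 1 and multiply the result by $Q^{-1}$.

Call an upper triangular matrix $T$ a *filter of order $h$* if $T_{st}=f_s^Tg_t$ for $s<t$, where $f_t,g_t\in\mathbb R^h$ and $T_{tt}\ne0$ are available at time $t$. If $P$ has columns $p_t\in\mathbb R^a$, then column $t$ of $PT$ is

$$T_{tt}\,p_t+\Big(\sum_{s<t}p_sf_s^T\Big)g_t. \tag{4}$$

So we can compute $PT$ from $P$ online, or $P$ from $PT$, while storing $ah$ numbers. Our $Q$ is a product of two filters.

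**The first filter.** Let $\Pi_0$ be a sign sketch with $p=O(\Lambda F)$ rows, and let $A=\sqrt{8\Lambda}\,\Pi_0X$. By (2), with probability $0.99$ and with room to spare,

$$\tfrac12(I+8\Lambda G)\preceq I+A^TA\preceq\tfrac32(I+8\Lambda G). \tag{5}$$

Let $T$ be the result of applying Gram–Schmidt to the standard basis in the inner product $I+A^TA$. Thus $T^T(I+A^TA)T=I$. Explicitly, with $R_t=(I+\sum_{s<t}a_sa_s^T)^{-1}$,

$$T_{tt}=(1+a_t^TR_ta_t)^{-1/2},\qquad T_{st}=-T_{tt}\,a_s^TR_ta_t\quad(s<t).$$

This is a filter of order $p$. Put $N=XT$ and $H=N^TN$; neither is stored. We have $\|T\|\le1$ and $\|AT\|\le1$. Under (5),

$$\|H\|\le\frac1{4\Lambda},\qquad\|N\|_F^2\le F,\qquad T^T(I-G+A^TA)T=I-H. \tag{6}$$

**The second filter.** It remains to transform $I-H$ into the identity. Let $\mathcal U(Z)$ be the strictly upper triangular part of $Z\in\mathbb R^{n\times n}$. The strict upper triangle splits into $\Lambda$ levels of dyadic rectangles, and the rectangles of one level share no rows or columns. Hence $\|\mathcal U(Z)\|\le\Lambda\|Z\|$.

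Triangular factors can be computed by iterating $\mathcal U$ (Gohberg and Krein, 1970). We use a fresh sketch of $H$ in every iteration, which makes the result unbiased. Independent factors serve the same purpose in the estimators of Li et al. (2014) and Agarwal et al. (2017).

Take independent sign sketches $\Pi_{ij}$ with $q$ rows, for $i\le b$ and $j\le L$. Let $N_{ij}=(\Pi_{ij}X)T=\Pi_{ij}N$ and $H_{ij}=N_{ij}^TN_{ij}$. Define

$$Z_{i,L+1}=0,\qquad Z_{ij}=H_{ij}\big(I+\mathcal U(Z_{i,j+1})\big),\qquad Z=\frac1b\sum_{i=1}^bZ_{i1}, \tag{7}$$

$$V=V(Z)=\big(I+\mathcal U(Z)\big)(I-\operatorname{diag}Z)^{-1/2}.$$

Write $\nu_{ij,t}$ for column $t$ of $N_{ij}$. Then $(Z_{ij})_{st}=\nu_{ij,s}^Tg_{ij,t}$, where

$$g_{iL,t}=\nu_{iL,t},\qquad g_{ij,t}=\nu_{ij,t}+\Big(\sum_{s<t}\nu_{ij,s}\,\nu_{i(j+1),s}^T\Big)g_{i(j+1),t}. \tag{8}$$

Thus $V$ is a filter of order $bq$, and generating it requires fewer than $bL$ matrices of size $q\times q$. No products between different values of $i$ are stored, so the cost is linear in $b$.

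> **Algorithm 2** Online PCA, randomized encoding
>
> **input:** $X,k,\rho,m$, normalized as above
> **for** $t=1,\dots,n$ **do**
> &emsp;compute column $t$ of $A$ and of every $\Pi_{ij}X$
> &emsp;apply $T$ to obtain column $t$ of $AT$ and of every $N_{ij}$
> &emsp;extend $V$ by (8), and compute column $t$ of $\tilde X=(AT)V$
> &emsp;pass this column to Algorithm 1, with parameters $(\min\{k,p\},\ 1+2\eta,\ \eta,\ \lceil3p/\eta\rceil)$
> &emsp;receive column $t$ of its output $\tilde Y$
> &emsp;yield column $t$ of $Y=\tilde YV^{-1}T^{-1}$

**Lemma 5** *Fix $N$ satisfying the two inequalities in (6). For suitable $L=O(\log(1/\eta))$, $b=O(\Lambda/\eta^2)$ and $q=O(\Lambda F+\log(1/\eta))$, with probability $0.98$ the matrix $V$ is defined and*

$$\|V^T(I-H)V-I\|\le\eta.$$

**Proof** The map $Z\mapsto H(I+\mathcal U(Z))$ is a contraction with factor $1/4$. Its fixed point $Z_*$ has norm at most $1/(3\Lambda)$.

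Let $R=I+\mathcal U(Z_*)$. Then $(I-H)R=R-Z_*$ is lower triangular, with diagonal $I-\operatorname{diag}Z_*$. So $R^T(I-H)R$ is both lower triangular and symmetric, and therefore equals $I-\operatorname{diag}Z_*$. This gives

$$V(Z_*)^T(I-H)V(Z_*)=I.$$

Let $\zeta$ be a small constant multiple of $\eta$. If $\|Z-Z_*\|\le6\zeta/\Lambda$, then $\|V(Z)-V(Z_*)\|=O(\zeta)$ and the lemma follows. We now establish this bound on $Z-Z_*$.

Put $\beta=\min\{1/(100bL),\ (\zeta/(\Lambda F))^2\}$. By Fact 1, $q=O(\Lambda F+\log(1/\beta))$ rows ensure $\Pr[\|H_{ij}\|>1/(2\Lambda)]\le\beta$. Replace every $H_{ij}$ that exceeds this bound by zero. With probability $0.99$ nothing changes. After the replacement, induction in (7) gives $\|Z_{ij}\|\le1/\Lambda$.

The modified $H_{ij}$ are independent, with a common mean $\bar H$ satisfying $0\preceq\bar H\preceq H$. Cauchy–Schwarz and the fourth moment bound give $\|H-\bar H\|\le F\sqrt{3\beta}\le2\zeta/\Lambda$. By independence,

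$$\mathbb EZ_{ij}-Z_*=\bar H\,\mathcal U(\mathbb EZ_{i,j+1}-Z_*)+(\bar H-H)R.$$

Hence $e_j=\|\mathbb EZ_{ij}-Z_*\|$ satisfies $e_j\le e_{j+1}/4+3\zeta/\Lambda$. For $L=\lceil\log_4(1/\zeta)\rceil$ we obtain $e_1\le5\zeta/\Lambda$.

Finally, the average of $b$ independent $n\times n$ matrices of norm at most one is within $\zeta$ of its mean, except with probability $2ne^{-b\zeta^2/32}$. This is the matrix Hoeffding inequality (Tropp, 2012). Apply it to the matrices $\Lambda Z_{i1}$. ■

**Lemma 6** *If $X$ is admissible, and (5) and the conclusion of Lemma 5 hold, then $\operatorname{err}(X,Y)\le1+\rho/4$.*

**Proof** Let $Q=TV$ and $K=I-G+A^TA$. By (6) and Lemma 5,

$$(1-\eta)I\preceq Q^TKQ\preceq(1+\eta)I,\qquad Q^T(I-G)Q=Q^TKQ-\tilde X^T\tilde X. \tag{9}$$

The matrix $I-G$ has at most $k$ negative eigenvalues. By (9), so does $(1+\eta)I-\tilde X^T\tilde X$. Thus $\sigma_{k+1}^2(\tilde X)\le1+\eta$. Also $\|\tilde X\|^2\le\|V\|^2\le2$, so $\|\tilde X\|_F^2\le2p$. The input to Algorithm 1 is therefore admissible, and $\operatorname{err}(\tilde X,\tilde Y)\le1+3\eta$.

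Take $z\in\ker Y$ and let $u=Q^{-1}z$, which lies in $\ker\tilde Y$. By (9),

$$\|z\|^2-\|Xz\|^2\ge(1-\eta)\|u\|^2-\|\tilde Xu\|^2\ge-4\eta\|u\|^2.$$

By (9) and (5),

$$\|u\|^2\le\frac{z^TKz}{1-\eta}\le2\big(\|z\|^2+8\Lambda\|Xz\|^2\big).$$

Together these give $(1-64\Lambda\eta)\|Xz\|^2\le(1+8\eta)\|z\|^2$. Substitute $\eta=\rho/(400\Lambda)$. ■

**Theorem 7** *On every fixed admissible stream, Algorithm 2 succeeds with probability at least $0.9$. It uses $\ell\le k$ and $m^2\operatorname{polylog}(nm)$ bits, independently of $d$. If its random bits must also be stored, $\tilde O(m^2)$ bits suffice.*

**Proof** The sketches $\Pi_{ij}$ are independent of $N$, so Lemmas 5 and 6 give correctness in exact arithmetic.

Generating and applying $T$ takes $O(p^2+bLqp)$ numbers. Generating and applying $V$ takes $O(bLq^2+bqp)$. The inverse filters and Algorithm 1 take no more. Up to powers of $\log(nm)$, the total is $F^2/\rho^2=m^2$.

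To count bits, round $A$ and every input and output of a filter to a fine grid. When inverting a filter, round each recovered column before adding it to the sum in (4). Define $T$ from the rounded $A$, and $V$ from the rounded $N_{ij}$. All stored sums are then exact sums of products of grid numbers.

On the good events above, the norms of $T$, $V$, their inverses and all stored sums are at most $\operatorname{poly}(nm)$. Call an error *negligible* if $O(\log(nm))$ bits of precision make it smaller than any prescribed inverse polynomial. Rounding has the following effects.

- Inequality (5) survives the rounding of $A$.
- Each $N_{ij}$ differs negligibly from $\Pi_{ij}XT$. Recursion (7) contracts errors, so $V$ changes negligibly.
- The identities $\tilde X=AQ$ and $YQ=\tilde Y$ hold up to negligible errors.

In Lemma 6, $\|\tilde Yu\|/\|u\|$ is now negligible instead of zero. Theorem 4 provides a polynomially bounded reconstruction matrix for $\tilde X$, so the bound on $\|\tilde Xu\|$ changes negligibly. The slack in Lemma 6 absorbs all of these errors. An overflow outside the good events counts as a failure.

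It remains to store the randomness. Take an even $h=O(\log(nm))$, and add $O(h)$ rows to each sketch. Integrating Fact 1 shows that the $h$'th moment of each sketching error is at most $(\xi/10)^h$, where $\xi$ is the tolerance we required of it. The expected trace of the $h$'th power of the error matrix is unchanged if the entries are only $2h$-wise independent. By Markov's inequality, such a sketch exceeds its tolerance with probability at most $n10^{-h}$. Our other uses of the sketches need only four-wise independence. So $bL+1$ independent seeds of $O(h\log(ndm))$ bits each suffice. ■

## 4. Randomized Encoding: A Lower Bound

In this section and the next, $c$ is a sufficiently small absolute constant, and we assume

$$\delta:=\rho/\Delta\le c,\qquad1\le\ell\le cF/\Delta,\qquad n\ge m. \tag{10}$$

Put $s=\lfloor F/(4\Delta)\rfloor$. Then $\ell/s=O(c)$ and $s/\delta\ge m/5$. Our hard streams have $\sigma_2^2\le\Delta$, so they apply to every $k\ge1$. We pad them with zero rows and columns as needed. By the splitting argument of Section 2, the bounds also hold for longer streams whose columns are arbitrarily short.

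The hard stream has two halves. Every vector in the second half is weakly correlated, with a random sign, with one hidden vector in the first half. A successful output must reveal much about these signs.

Spiked Gaussian matrices of this shape were used by Li and Woodruff (2016) against linear sketches of the operator norm. Price and Xun (2024) hide one Gaussian vector among many. Hadar et al. (2019) use contraction of information to bound the cost of estimating a correlation.

Let $D=\lceil s/\delta^2\rceil$, $\mu=24\delta$ and $\alpha=\mu/\sqrt s$. Independently draw standard Gaussian matrices $A,B_0\in\mathbb R^{D\times s}$, a uniform index $J\le s$, and uniform signs $v\in\{\pm1\}^s$. Set

$$z=Ae_J,\qquad B=B_0+\alpha zv^T,\qquad X=\frac{\sqrt{\Delta/D}}{1+2\delta}\,[A,\ B].$$

Fix the random string of an algorithm with $S$ bits of memory. Let $\omega$ be its state after the first half. Write its output as $[Y_A,Y_B]$, and let $P_A,P_B$ be the projections onto the row spaces of $Y_A,Y_B$.

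We measure information in nats. We use the entropy decay form of the Gaussian logarithmic Sobolev inequality (Bakry et al., 2014). For any random vector $z'$ and an independent standard Gaussian vector $g$,

$$\operatorname{KL}\big(\alpha z'+g\ \big\|\ \mathcal N(0,(1+\alpha^2)I)\big)\le\frac{\alpha^2}{1+\alpha^2}\operatorname{KL}\big(z'\ \big\|\ \mathcal N(0,I)\big). \tag{11}$$

**Lemma 8** $\ I(v;\omega,B)\le\mu^2S/s+\mu^4D/2$.

**Proof** Let $b_t$ be column $t$ of $B$. Let $O_t$ consist of $\omega$, $J$ and all pairs $(v_u,b_u)$ with $u\ne t$. The sign $v_t$ is independent of $(z,O_t)$, so the chain rule gives

$$I(v;\omega,B)\le\sum_tI(v_t;b_t\mid O_t).$$

Mutual information is at most the average divergence from any fixed reference law. Apply (11) to the conditional law of $v_tz$ given $O_t$ and $v_t$. This yields

$$I(v_t;b_t\mid O_t)\le\alpha^2I(z;O_t).$$

The columns of $A$ are independent, so

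$$I(z;\omega,J)=\frac1s\sum_jI(Ae_j;\omega)\le\frac Ss.$$

Given $z$, $\omega$, $J$ and the signs, the other columns of $B$ are independent Gaussians with means $\pm\alpha z$. Their expected total divergence from standard Gaussians is at most $s\alpha^2D/2$. Hence $I(z;O_t)\le S/s+s\alpha^2D/2$. Sum over $t$. ■

**Lemma 9** *If $S\le cm^2$, then with probability $1-O(c)$ both $\|P_Ae_J\|^2\le1/2$ and $\|P_Bv\|^2\le s/2$.*

**Proof** The index $J$ is independent of $Y_A$, so $\mathbb E\|P_Ae_J\|^2\le\ell/s=O(c)$.

For a fixed projection $P$ of rank at most $\ell$ and a standard Gaussian $g$,

$$\mathbb E_v\,e^{\|Pv\|^2/4}=\mathbb E_g\mathbb E_v\,e^{\langle Pg,v\rangle/\sqrt2}\le\mathbb E_g\,e^{\|Pg\|^2/4}\le2^{\ell/2}.$$

The projection $P_B$ is a function of $(\omega,B)$. The variational formula for relative entropy therefore gives

$$\mathbb E\|P_Bv\|^2\le4I(v;\omega,B)+2\ell.$$

By Lemma 8, the right side is $s\cdot O(S/m^2+\delta^2+\ell/s)=O(cs)$. Apply Markov's inequality twice. ■

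**Theorem 10** *Assume (10) and $d\ge m\Delta/\rho$. Every randomized algorithm that succeeds with probability $2/3$ on each admissible stream uses more than $cm^2$ bits.*

**Proof** Suppose $S\le cm^2$, and note that $D\le d$. By the standard Gaussian singular value bound, all singular values of $[A,B_0]/\sqrt D$ lie in $[1-2\delta,1+2\delta]$, except with probability $2e^{-s/8}$. This event and those of Lemma 9 hold together with probability at least $0.9$. Assume they hold.

With $e=(e_J,0)$ and $\bar v=(0,v/\sqrt s)$, we have

$$[A,B]=[A,B_0]\,(I+\mu e\bar v^T).$$

This is a rank one modification of $[A,B_0]$, so $\sigma_2^2(X)\le\Delta$. Also $\|X\|_F^2\le2s\Delta(1+\mu)^2\le F$. Thus $X$ is admissible.

Lemma 9 provides unit vectors $u_A\in\ker Y_A$ and $u_B\in\ker Y_B$ with $u_A^Te_J\ge1/\sqrt2$ and $u_B^Tv\ge\sqrt{s/2}$. The unit vector $u=(u_A,u_B)/\sqrt2$ lies in $\ker Y$, and

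$$\|(I+\mu e\bar v^T)u\|\ge1+\mu(e^Tu)(\bar v^Tu)\ge1+6\delta.$$

Consequently

$$\|Xu\|\ge\sqrt\Delta\,\frac{1-2\delta}{1+2\delta}\,(1+6\delta)\ge\sqrt\Delta\,(1+\delta).$$

By (1), the algorithm fails. Averaging over its random string gives an admissible stream on which it fails with probability at least $0.9$. ■

## 5. Deterministic Encoding: A Lower Bound

Against a deterministic algorithm we find $s$ nearly orthogonal prefixes that lead to the same state. We then build one suffix that calls for a different output direction after each prefix. The first step is a packing argument on subspaces, as in Ghashami et al. (2016) and Dagan et al. (2019).

Assume (10) and $d\ge m/c$, and put $h=\lfloor m/16\rfloor$. The ratios $\ell/s$, $s/h$ and $h/d$ are all $O(c)$. Fix a small absolute constant $\tau$, and take $c$ small in terms of $\tau$.

**Lemma 11** *If $S\le cdm$, there are $A_1,\dots,A_s\in\mathbb R^{d\times h}$ with orthonormal columns such that $\|A_i^TA_j\|_F\le\tau\sqrt h$ for $i\ne j$, and all the prefixes $\sqrt{8\rho}\,A_i$ lead to the same state.*

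**Proof** Fix $A$ with orthonormal columns, and let $A'$ consist of the first $h$ columns of a uniformly random rotation. Then $\mathbb E\|A^TA'\|_F^2=h^2/d\le\tau^2h/4$.

A function on $SO(d)$ that is 1-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability $e^{-\Omega(dt^2)}$ (Meckes, 2019). So $\|A^TA'\|_F>\tau\sqrt h$ has probability $e^{-\Omega(\tau^2dh)}$.

Greedy selection therefore gives $e^{\Omega(\tau^2dh)}>s2^S$ matrices satisfying the pairwise bound. Some $s$ of them lead to the same state. ■

Let $Y_i$ be the output on the $i$'th prefix.

**Lemma 12** *There are $Q\in\mathbb R^{d\times s}$ with orthonormal columns and unit vectors $u_i\in\ker Y_i$ such that $\|A_i^TQ-u_ie_i^T\|=O(\tau)$ for every $i$.*

**Proof** Draw independent $g_i\sim\mathcal N(0,I_h/h)$, and let $B=[A_1g_1,\dots,A_sg_s]$. Let $P_i$ project onto the row space of $Y_i$. For a fixed unit vector $z\in\mathbb R^s$, consider

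$$\|Bz\|,\qquad\Big\|\sum_{j\ne i}z_jA_i^TA_jg_j\Big\|,\qquad\|P_ig_i\|.$$

Their root mean squares are, respectively, $1$, at most $\tau$, and at most $\sqrt{\ell/h}\le\tau$. Each is an $h^{-1/2}$-Lipschitz function of a standard Gaussian vector. So each is within $\tau$ of its root mean square, except with probability $2e^{-\Omega(\tau^2h)}$.

Take a union bound over $i$ and over a $1/4$-net of at most $9^s$ vectors $z$. Since $s/h=O(c)$, there is an outcome in which, for all $i$,

$$\|B^TB-I\|=O(\tau),\qquad\|A_i^TB-g_ie_i^T\|=O(\tau),\qquad\|P_ig_i\|\le2\tau.$$

The first bound also gives $\|g_i\|=1\pm O(\tau)$. Set $Q=B(B^TB)^{-1/2}$, and let $u_i$ be $(I-P_i)g_i$ normalized. ■

**Theorem 13** *Assume (10) and $d\ge m/c$. Every deterministic algorithm that succeeds on all admissible streams uses more than $cdm$ bits.*

**Proof** Suppose $S\le cdm$, and consider the streams

$$X_i=\big[\sqrt{8\rho}\,A_i,\ \sqrt{\Delta-\rho}\,Q\big].$$

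Each has $\|X_i\|_F^2\le8\rho h+s\Delta\le F$. The output $Y'$ on the suffix is the same for all $i$. Its row space has dimension at most $\ell$, so some $e_i$ has squared projection at most $\ell/s\le\tau^2$ onto it. Fix this $i$, and choose a unit vector $u'\in\ker Y'$ within $O(\tau)$ of $e_i$.

Let $K=A_i^TQ$. For small $\tau$, Lemma 12 gives $\sigma_2(K)\le0.1$ and $u_i^TKu'\ge0.9$. For $\kappa\ge0$, let $\varphi(\kappa)$ be the larger root $\xi$ of

$$(\xi-8\rho)(\xi-\Delta+\rho)=8\rho(\Delta-\rho)\kappa^2.$$

The function $\varphi$ is increasing. Substituting $\xi=\Delta$ and $\xi=\Delta+\rho$ shows that $\varphi(0.1)\le\Delta$ and $\varphi(0.9)>\Delta+\rho$.

The singular value decomposition of $K$ splits $X_i^TX_i$ into $2\times2$ blocks with top eigenvalues $\varphi(\sigma_j(K))$, and scalar blocks equal to $8\rho$. Hence $\sigma_2^2(X_i)\le\varphi(0.1)\le\Delta$, and $X_i$ is admissible.

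On the other hand, the plane spanned by $(u_i,0)$ and $(0,u')$ lies in the kernel of the output. The compression of $X_i^TX_i$ to this plane has top eigenvalue $\varphi(u_i^TKu')>\Delta+\rho$. By (1), the algorithm fails. ■

**Possible improvements:** Apart from logarithmic factors, we leave two main ranges of parameters open. For $d<m\Delta/\rho$, we do not determine the randomized memory. For $\rho>c\Delta$, our lower bounds do not apply. Some condition of the latter kind is needed, since for $\Delta=0$ a Gaussian projection to $k$ dimensions is exact almost surely. We also do not know whether $\tilde O(m^2)$ bits suffice when $\Phi$ must be an isometry, or when $\Delta$ is not given. Running time has not been optimized.
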